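\documentclass[amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An event-based integration scheme for passive dendritic trees\\ with polylogarithmic cost per event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Event-based schemes such as that of Carnevale and Hines advance a point neuron directly from one synaptic event to the next and miss no threshold crossing. In a dendritic tree with $N$ compartments every synaptic conductance change alters the dynamics of the whole cell, and the standard update takes time linear in $N$. We show that this cost can be avoided. We consider trees with voltage-independent conductances and a threshold-and-reset mechanism, whose synaptic conductances and currents are exponentials or double exponentials with arbitrary time constants. After nearly linear preprocessing, a deterministic scheme handles each event and predicts the next spike, to voltage tolerance $\epsilon$, in time polylogarithmic in $N$. The time is also polylogarithmic in $1/\epsilon$, the duration, the number of events and the range of the parameters, and polynomial in the number of digits of the inputs. We then show that the magnesium block of NMDA receptors is a real obstacle. Under the strong exponential time hypothesis, simulating trees with such synapses to high precision requires almost linear time per event, even after polynomial preprocessing. Both results are asymptotic, and the powers of the logarithm in the first are large.
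\end{abstract}
\maketitle

\section{Introduction}

A neuron receives most of its input on its dendrites. An active synapse there injects charge, and it also opens a conductance that shunts the charge injected by other synapses. The responses to different synapses therefore do not add, even when the membrane is passive. Simulators deal with this by dividing the tree into $N$ compartments and following the potentials of all of them.

For neurons with one compartment there is an economical alternative to time stepping. The event-based scheme of Carnevale and Hines \cite{HC,Book} does work only when an event arrives, and it schedules self-events so that no threshold crossing is overlooked. Van Elburg and van Ooyen \cite{EO} removed most of its constraints on the time constants by generalizing a lemma on double exponentials. They observed that conductance-based synapses would require an efficient way of advancing the potential over an arbitrary time step. They left aside both the analysis of efficiency and the magnesium block. Related methods cover conductances with one common time constant \cite{Brette06}, currents with several time constants \cite{Brette07,DHaene}, and spike detection for linear dynamics with constant coefficients \cite{Krishnan}.

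For dendritic trees the basic tool is the elimination method of Hines \cite{Hines84}, which costs $O(N)$ per time step. Variable step solvers restart at every event, and in a recent benchmark their advantage over fixed steps vanished at roughly a thousand events per second \cite{Magalhaes}. The sparse Green's function method is linear in the number of input sites \cite{Wybo15}. Spatial adaptivity saves work when activity is localized \cite{Rempe}. Balanced truncation gives small models of the linearized cell \cite{Kellems}, in which shunting between synapses is absent. Reduced morphologies \cite{Amsalem,Wybo21} can retain shunting, but their accuracy is assessed by simulation. To our knowledge no method for conductance-based synapses on a general tree combines a proven, arbitrarily small error with a cost per event that is sublinear in $N$.

The aim of this paper is to determine whether a dendritic tree can be simulated at essentially the cost per event of a point neuron. For voltage-independent conductances with exponential or double exponential time courses the answer is yes, up to powers of logarithms and after nearly linear preprocessing (Theorem~\ref{th:main}). The tree may have any shape, and no relation between the time constants is needed. With the magnesium block the answer is no, if high precision is demanded and the strong exponential time hypothesis holds (Theorem~\ref{th:block}).

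Several ingredients are borrowed. Piecewise polynomials on geometric meshes are a standard tool for parabolic equations \cite{SS}. Symmetric systems with constant coefficients and few inputs are known to have nearly low-dimensional reachable sets \cite{Penzl}. Projections that preserve passivity \cite{PRIMA} and nested reduced models \cite{AMLS} come from engineering. Updating a hierarchy of clusters along one path is the principle of dynamic trees \cite{Top}, and it has been applied to steady electrical flows \cite{GHP}. What is new is that a transient state can be maintained in such a hierarchy while all conductances vary in time, with an error that stays controlled through the whole sequence of events.

We proceed in four stages. We first describe the model and the scheme. Next we give a complex version of the Carnevale-Hines lemma, and deduce that an undisturbed part of the tree has few degrees of freedom. We then bound the error and the cost of the scheme. Finally we treat the magnesium block.

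\section{Model and integration scheme}

\subsection{Event-based dendritic integrate-and-fire model}

The compartments are the vertices of a tree. Their potentials $m_i$ obey
\begin{equation}
c_i m_i'=-g_i(t)m_i+I_i(t)-\sum_{j\sim i}a_{ij}(m_i-m_j),\qquad 0\le t\le T,
\label{eq:cable}
\end{equation}
with capacitances $c_i>0$, axial conductances $a_{ij}=a_{ji}>0$ and given initial values. Before the first event, $g_i\ge0$ and $I_i$ are constants describing the leak and any steady current. A \emph{time course} is a function
\begin{equation}
h(t)=e^{-kt}\qquad\text{or}\qquad h(t)=\frac{e^{-kt}-e^{-k't}}{k'-k},\qquad k,k'\ge0,
\label{eq:h}
\end{equation}
where $k=k'$ stands for the alpha function $te^{-kt}$.

Fix a tolerance $\epsilon>0$. Events arrive one at a time, in chronological order, and may depend on earlier answers of the simulator. An event at time $s<T$ names a compartment $i$ and is of one of four kinds.
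\begin{itemize}
\item A \emph{synaptic event} adds $w\,h(t-s)$ to $g_i(t)$ and $J\,h(t-s)$ to $I_i(t)$ for $t\ge s$. Each event brings its own $w\ge0$, $J$ and $h$. A conductance with reversal potential $E$ has $J=wE$, and a current has $w=0$.
\item A \emph{reset} sets $m_i$ to a given value.
\item A \emph{reading} asks for $m_i(s)$ to within $\epsilon$.
\item A \emph{prediction} gives a threshold $\theta$ and concerns the solution in the absence of further events. The simulator must either correctly declare that $m_i<\theta$ on $[s,T]$, or return a time $t_e\in[s,T]$ with
\begin{equation}
m_i(t)<\theta\quad\text{for } s\le t<t_e,\qquad m_i(t_e)>\theta-\epsilon .
\label{eq:fire}
\end{equation}
\end{itemize}
Condition (\ref{eq:fire}) is the firing rule of the Carnevale-Hines scheme. The model of \cite{EO} has $N=1$ and $w=0$.

All inputs are rational, and $T\ge1$. We assume that a number $\Lambda\ge2$ is known which bounds $N$, $T$, $1/\epsilon$, every $1/c_i$, the number of events and the absolute value of every input. We write
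\[
L=\log\Lambda+\text{(largest number of binary digits of an input)} .
\]
Time is counted in bit operations on a random access machine.

\subsection{Hierarchical integration scheme}
\label{sec:scheme}

In the variables $x_i=\sqrt{c_i}\,m_i$, equation (\ref{eq:cable}) becomes
\begin{equation}
x'=-A(t)x+f(t).
\label{eq:x}
\end{equation}
The matrix $A(t)$ is symmetric and positive semidefinite, and only its diagonal depends on time.

We arrange the compartments in a hierarchy of \emph{clusters}, whose root is the whole tree. A cluster $C$ with more than one compartment spans a forest. Removing a centroid $v$ leaves components of size at most $|C|/2$. These can be grouped into two sets $C'$ and $C''$ of size at most $2|C|/3$, with no edge between them. The children of $C$ are $\{v\}$, $C'$ and $C''$, empty sets being omitted. The hierarchy has depth $H=O(\log N)$ and fewer than $2N$ clusters, and it is found in $O(N\log N)$ steps.

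Let $\partial C$ be the set of compartments outside $C$ that are adjacent to $C$. Both $\partial C'$ and $\partial C''$ lie in $\partial C\cup\{v\}$. Hence $|\partial C|\le H$ for every cluster that is not a singleton.

Each cluster carries a matrix $U_C$ with orthonormal columns, whose rows are indexed by $C$. For a singleton, $U_C=1$. Otherwise
\[
U_C=\hat U_CQ_C ,
\]
where $\hat U_C$ is the block diagonal matrix formed from the matrices of the children, and $Q_C$ is a small matrix with orthonormal columns. Only $Q_C$ is stored. The reduced coefficients of $C$ are
\begin{equation}
A_C=U_C^{\top}A_{CC}U_C,\qquad f_C=U_C^{\top}f|_C,\qquad b_{C,j}=-U_C^{\top}A_{Cj}\quad(j\notin C),
\label{eq:reduced}
\end{equation}
where $A_{CC}$ and $A_{Cj}$ are blocks of $A$. We store approximations of the functions $A_C$ and $f_C$, and of the constant vectors $b_{C,j}$ with $j\in\partial C$. The other $b_{C,j}$ vanish. For a singleton, $b_{C,j}$ is an entry of $-A$ and is computed when needed.

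Define $\hat A_C$, $\hat f_C$ and $\hat b_{C,j}$ by (\ref{eq:reduced}) with $\hat U_C$ in place of $U_C$. They can be assembled from the data of the children. The diagonal blocks of $\hat A_C$ are the reduced matrices of the children, and its only other nonzero blocks are $-b_{C',v}$, $-b_{C'',v}$ and their transposes. The vectors $\hat f_C$ and $\hat b_{C,j}$ are concatenations.

To \emph{rebuild} $C$ at time $s$ from a vector $\hat y$, we choose $Q_C$ so that its range nearly contains the solution of
\begin{equation}
Y'=-\hat A_C(t)Y+\hat f_C(t)+\sum_{j\in\partial C}\hat b_{C,j}u_j(t),\qquad Y(s)=\hat y,
\label{eq:driven}
\end{equation}
for \emph{all} bounded inputs $u_j$. Lemma~\ref{lem:compress} provides this matrix. We then store rounded values of $Q_C^{\top}\hat A_CQ_C$, $Q_C^{\top}\hat f_C$ and $Q_C^{\top}\hat b_{C,j}$.

Between events the state is represented as $\tilde x(t)=U_{\rm root}z(t)$, with a piecewise polynomial $z$. A synaptic event or reset at compartment $i$ and time $s$ is handled in five steps.
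\begin{enumerate}
\item Evaluate $y_{\rm root}=z(s)$.
\item Descend through the clusters $C$ that properly contain $\{i\}$. Split each $Q_Cy_C$ into the vectors $y$ of the children.
\item Apply the event to the coefficients or the value of the singleton $\{i\}$.
\item Ascend through the same clusters. In each, concatenate and round the vectors of the children to obtain $\hat y$, rebuild $C$ from $\hat y$, and put $y_C=Q_C^{\top}\hat y$.
\item Compute a new $z$ by solving $y'=-A_{\rm root}y+f_{\rm root}$ from $y_{\rm root}$, using Lemma~\ref{lem:solve}.
\end{enumerate}
Clusters that do not contain $i$ are left as they are. Preprocessing applies step 4 at time $0$ to all clusters other than singletons, from the bottom up, and then applies step 5. Readings and predictions use the piecewise polynomial $\tilde x_i$, which is obtained by passing the coefficients of $z$ through step 2.

\section{The cost of an event is polylogarithmic in a passive tree}

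\begin{theorem}
\label{th:main}
For the model (\ref{eq:cable}) with time courses (\ref{eq:h}), the scheme can be carried out deterministically with preprocessing time and memory $NL^{O(1)}$, so that every synaptic event, reset, reading and prediction is handled correctly in time $L^{O(1)}$. The exponents are absolute constants.
\end{theorem}

To include the magnesium block we allow a fifth kind of event. A \emph{blocked synaptic event} adds to the right-hand side of (\ref{eq:cable}) the current
\begin{equation}
w\,h(t-s)\,B(m_i)\,(E-m_i),\qquad B(m)=\frac1{1+\zeta e^{-\gamma m}} .
\label{eq:block}
\end{equation}
Here $B$ is the function of Jahr and Stevens \cite{JS}, with any fixed positive rational $\zeta$ and $\gamma$, and the event supplies $w\ge 0$, $h$ and $E$. The strong exponential time hypothesis (SETH) states that for each $\delta>0$ there is a $k$ such that $k$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$.

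\begin{theorem}
\label{th:block}
Assume SETH and let $\delta>0$. No deterministic simulator with preprocessing time $(NL)^{O(1)}$ handles every blocked synaptic event, reset and reading in time $N^{1-\delta}L^{O(1)}$. This holds already for trees of depth two, with all potentials in $[0,1]$ and $L=(\log N)^{O(1)}$.
\end{theorem}

\subsection{Why can most of the tree be left alone? A physical analysis}

This subsection gives the intuition and is not used in the proofs.

Consider a cluster in which no event has occurred since time $s$. The rest of the cell acts on it only through a few boundary potentials. A brief pulse at one of these spreads into the cluster and becomes smoother as it spreads. The profile of a pulse of age $\lambda$ changes appreciably only when $\lambda$ changes by a fair fraction of itself. A logarithmic number of ages therefore describes all pulses.

The synaptic conductances inside the cluster are still changing, so the profile also depends on when the pulse was given. At time $s+\sigma$, however, the components with time constants much shorter than $\sigma$ have died out, and the others vary slowly on the scale $\sigma$. A polylogarithmic number of starting times is then enough, however many synapses the cluster contains. Any input from outside is a superposition of pulses, so the cluster stays near a small subspace.

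An event inside the cluster invalidates this subspace. But each compartment lies in only $O(\log N)$ clusters. The magnesium block spoils the argument because it removes superposition.

\subsection{Complex Carnevale-Hines lemma}

We rescale time so that $T=1$, which replaces $\Lambda$ by a fixed power of itself. The scheme has one parameter,
\[
d=\lceil\kappa_0\log^2\Lambda\rceil,\qquad\text{and we put}\quad \eta=16^{-d}.
\]
Here $\kappa_0$ is a large absolute constant. We write $X\lesssim Y$ if $X\le(\Lambda d)^cY$ for an absolute constant $c$ that does not depend on $\kappa_0$. Thus a quantity $\lesssim e^{-d}$ is as small as we please. Norms are Euclidean norms and the corresponding operator norms.

Let $0\le s\le1$. We call $y'=-A(t)y+f(t)$ a \emph{passive system from time $s$} if
\begin{equation}
A(t)=\sum_\nu h_\nu(t-t_\nu)G_\nu,\qquad f(t)=\sum_\nu h_\nu(t-t_\nu)f_\nu ,
\label{eq:passive}
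\end{equation}
where $0\le t_\nu\le s$, the $h_\nu$ are time courses with rates $\lesssim1$, the $G_\nu$ are real symmetric positive semidefinite matrices, and $\sum_\nu(\|G_\nu\|+|f_\nu|)\lesssim1$. We consider it for $s\le t\le2$.

After an event at time $s$, equation (\ref{eq:x}) is such a system, its constant terms having rate $0$. If $U$ has orthonormal columns, replacing $(A,f)$ by $(U^{\top}AU,U^{\top}f)$ preserves the form (\ref{eq:passive}) and increases none of the bounds. So all pairs $(A_C,f_C)$ and $(\hat A_C,\hat f_C)$ are passive, with the same constants.

If $e$ is piecewise smooth and $e'=-Ae+R$, positivity of $A$ gives
\begin{equation}
|e(t)|\le|e(s)|+\int_s^t|R|+\sum|\text{jumps of }e| .
\label{eq:stable}
\end{equation}
We need a similar bound at complex times. Let $\Phi(t,\tau)$ be the propagator of $y'=-Ay$. It is entire in both variables, because $A$ is entire. Put
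\[
\Omega=\{\omega\in\mathbb C:\ |\arg\omega|\le1/d,\ |\omega|\le3\}\cup\{0\}.
\]

\begin{lemma}[Complex Carnevale-Hines lemma]
\label{lem:sector}
If $|\arg\omega|\le1/d$, $|\omega|\le7$ and $|\phi|\le1/d$, then every time course satisfies
\begin{equation}
|h(\omega)|\le7,\qquad {\rm Re}\,\big(e^{{\rm i}\phi}h(\omega)\big)\ge-7e^{-d}.
\label{eq:sector}
\end{equation}
Consequently, for a passive system from time $s$,
\[
\|\Phi(s+\sigma+\lambda,\,s+\sigma)\|\le2\qquad\text{for all }\sigma,\lambda\in\Omega .
\]
\end{lemma}

\begin{proof}
A double exponential is an average of alpha functions:
\[
\frac{e^{-k\omega}-e^{-k'\omega}}{k'-k}=\int_0^1\omega\,e^{-((1-\vartheta)k+\vartheta k')\omega}\,d\vartheta .
\]
(For real $\omega$ the integrand decreases with $k'$, which is the generalized lemma of \cite{EO}.) So it suffices to prove (\ref{eq:sector}) for $\omega^pe^{-k\omega}$ with $p\in\{0,1\}$ and $k\ge0$. Its modulus is at most $7e^{-k\,{\rm Re}\,\omega}$. This proves the first bound, and also the second when $k\,{\rm Re}\,\omega>d$. When $k\,{\rm Re}\,\omega\le d$, the argument of $e^{{\rm i}\phi}\omega^pe^{-k\omega}$ is at most $2/d+d\tan(1/d)<\pi/2$ in absolute value, so its real part is nonnegative.

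Now follow a solution of $y'=-Ay$ along the segment $t=s+\sigma+\rho e^{{\rm i}\phi}$, where $\phi=\arg\lambda$ and $0\le\rho\le|\lambda|$. Each $t-t_\nu$ satisfies the hypothesis on $\omega$, and $y^*G_\nu y$ is real and nonnegative. Hence
\[
\frac{d|y|^2}{d\rho}=-2\sum_\nu{\rm Re}\,\big(e^{{\rm i}\phi}h_\nu(t-t_\nu)\big)\,y^*G_\nu y
\le14e^{-d}\sum_\nu\|G_\nu\|\,|y|^2\le\tfrac13|y|^2 .
\]
Since $|\lambda|\le3$, the norm grows by a factor of at most $\sqrt e<2$.
\end{proof}

\subsection{A step of arbitrary length has bounded cost}

Call a dyadic interval $[\tau,\tau+\Delta]\subset[0,2]$ \emph{fine for $s$} if
\[
\Delta\le\max\Big(\eta,\ \frac{\tau-s}{32d}\Big).
\]
The maximal fine intervals cut $[s,2]$ into pieces, which form the mesh $M(s)$. The parent of a maximal interval is not fine, so $\tau-s<(64d+1)\Delta$. Thus $O(d)$ intervals occur for each of the $O(d)$ possible lengths, and $M(s)$ has $O(d^2)$ pieces. The point $1$ is a mesh point. If $s\le s'$, an interval that is fine for $s'$ is fine for $s$, so $M(s')$ refines $M(s)$ on $[s',2]$.

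An \emph{$s$-spline} is a function that is a polynomial of degree at most $d$ on each piece of $M(s)$. It may jump between pieces. An $s$-spline restricts exactly to an $s'$-spline for $s'\ge s$. This is what allows clusters that were rebuilt at different times to be combined.

The \emph{nodes} of a piece are its $d+1$ equally spaced points, including the ends. On the piece, their Lagrange polynomials satisfy
\begin{equation}
\sum_{k=0}^d|\ell_k(t)|\le\sum_{k=0}^d\frac{d!}{k!(d-k)!}=2^d .
\label{eq:lebesgue}
\end{equation}
Splines are stored by their values at the nodes. By (\ref{eq:lebesgue}), rounding these to $O(d)$ digits changes a spline by at most $\eta$.

\begin{lemma}
\label{lem:approx}
Let $F$ be entire and real on the real axis, with $|F|,|F'|,|F''|\lesssim1$ on $s+\Omega$. Then there is an $s$-spline $P$ with $|F-P|+|F'-P'|\lesssim\eta$ on every piece.
\end{lemma}

\begin{proof}
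On a piece of length at most $\eta$, take the Taylor polynomial of degree one. Any other piece $[\tau,\tau+\Delta]$ has $\tau-s\ge32d\Delta$. The disc with centre $\tau$ and radius $(\tau-s)/2d\ge16\Delta$ lies in $s+\Omega$. Take the Taylor polynomial of degree $d$ at $\tau$, and apply Cauchy's estimates to $F$ and $F'$.
\end{proof}

For a passive system from time $s$, this lemma applies to three kinds of functions:
\begin{itemize}
\item $h(t-s)$, for a time course with rates $\lesssim1$;
\item a solution $y(t)$ with $|y(s)|\lesssim1$;
\item $\Phi(t+\lambda,t)b$ and $A(t+\lambda)\Phi(t+\lambda,t)b$, for $0\le\lambda\le1$ and $|b|\lesssim1$.
\end{itemize}
Indeed, Lemma~\ref{lem:sector} bounds all of them, where for $y$ we use variation of constants along a ray. The first two derivatives of the time courses are $\lesssim1$ in the sector. The remaining derivatives are then bounded through the differential equation and the identity $\partial_t\,\Phi(t+\lambda,t)=-A(t+\lambda)\Phi+\Phi A(t)$.

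We say that a passive system is \emph{given} if we have rational $s$-splines $\tilde A$ and $\tilde f$ that differ from $A$ and $f$ by $\lesssim\eta$. In the next two lemmas all given numbers have $L^{O(1)}$ digits, and the dimension $n$ is at most $N$.

\begin{lemma}
\label{lem:solve}
Let a passive system from time $s$ be given, together with an initial value $y_0$ of norm $\lesssim1$. In time $(nL)^{O(1)}$ one can compute an $s$-spline $z$ with $|z-y|+|z'-y'|\lesssim\eta$ on every piece, where $y$ is the exact solution.
\end{lemma}

\begin{proof}
Minimize, over all $s$-splines $z$, the quantity
\[
|z(s)-y_0|^2+\sum|\text{jumps of }z|^2+\sum_{\mathcal J\in M(s)}\frac1{|\mathcal J|}\int_{\mathcal J}|z'+\tilde Az-\tilde f|^2 .
\]
This is a rational least squares problem with $O(nd^3)$ unknowns, so it can be solved exactly in polynomial time. The spline that Lemma~\ref{lem:approx} gives for $y$ shows that the minimum is $\lesssim\eta^2$.

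A polynomial of degree at most $2d$ is bounded on an interval by $2d+1$ times its root mean square, as its Legendre expansion shows. So the minimizer satisfies $|z'+\tilde Az-\tilde f|\lesssim\eta$ everywhere. For $e=z-y$ this gives $|e'+Ae|\lesssim\eta(1+|e|)$. By (\ref{eq:stable}), $\sup|e|\lesssim\eta(1+\sup|e|)$. Hence $|e|\lesssim\eta$, and then $|e'|\lesssim\eta$.
\end{proof}

\subsection{An undisturbed cluster has few degrees of freedom}

\begin{lemma}
\label{lem:compress}
In the situation of Lemma~\ref{lem:solve} let $s<1$. Let $b_1,\dots,b_p$, with $p\le N$, be vectors of norm $\lesssim1$ that are known to within $\lesssim\eta$. In time $(n(p+1)L)^{O(1)}$ one can compute a rational matrix $Q$ with $O((p+1)d^6)$ orthonormal columns and the following property. For all piecewise continuous inputs with $|u_j|\lesssim1$, the solution of
\[
Y'=-AY+f+\sum_jb_ju_j,\qquad Y(s)=y_0,
\]
satisfies
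\begin{equation}
|(1-QQ^{\top})Y(t)|+|(1-QQ^{\top})Y'(t)|\lesssim8^{-d}\qquad(s\le t\le1).
\label{eq:compress}
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ be the solution without inputs. Use Lemma~\ref{lem:solve} to approximate $y$. Use it again to approximate $t\mapsto\Phi(t,\tau_k)b_j$ by a $\tau_k$-spline, for each $j$ and each node $\tau_k\le1$ of $M(s)$. This gives $O((p+1)d^3)$ splines. Collect the values of these splines and of their derivatives at their own nodes. We obtain $r=O((p+1)d^6)$ vectors of norm $\lesssim1$.

We choose $Q$ so that each of these vectors is within $2^{-d}\eta$ of the range $W$ of $Q$. If $r\ge n$, take the identity. Otherwise run Householder triangularization, rounding each normalized reflection vector $v$ to $O(d)$ digits. The matrix $1-2vv^{\top}/v^{\top}v$ is rational and exactly orthogonal. Step $k$ leaves a remainder of norm at most $2^{-d}\eta$ below row $k$ of the $k$th vector. Later reflections act only on those rows and preserve this norm. Let $Q$ consist of the first $r$ columns of the product of the reflections.

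By (\ref{eq:lebesgue}), each spline and its derivative stays within $\eta$ of $W$. Therefore the exact vectors
\[
y(t),\qquad y'(t),\qquad \Phi(t,\tau_k)b_j,\qquad A(t)\Phi(t,\tau_k)b_j
\]
are within $\lesssim\eta$ of $W$, from their starting times up to $t=2$.

We now pass from the nodes $\tau_k$ to arbitrary starting times. Let $s\le\tau\le t\le1$. Put $\lambda=t-\tau$ and $F(\sigma)=\Phi(\sigma+\lambda,\sigma)b_j$. Take a piece of $M(s)$ in $[s,1]$ that contains $\tau$, and let $\tau_k$ run over its nodes. Lemma~\ref{lem:approx} and (\ref{eq:lebesgue}) give
\[
\Big|F(\tau)-\sum_k\ell_k(\tau)F(\tau_k)\Big|\lesssim2^d\eta=8^{-d}.
\]
Each $F(\tau_k)$ is within $\lesssim\eta$ of $W$, because $\tau_k+\lambda\le2$. So $\Phi(t,\tau)b_j=F(\tau)$ is within $\lesssim8^{-d}$ of $W$. The same argument applies to $A(t)\Phi(t,\tau)b_j$. Finally,
\begin{align*}
Y(t)&=y(t)+\sum_j\int_s^t\Phi(t,\tau)b_j\,u_j(\tau)\,d\tau,\\
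Y'(t)&=y'(t)+\sum_j\Phi(t,t)b_j\,u_j(t)-\sum_j\int_s^tA(t)\Phi(t,\tau)b_j\,u_j(\tau)\,d\tau,
\end{align*}
and (\ref{eq:compress}) follows.
\end{proof}

\subsection{Errors are amplified across levels and only add across events}

The subspaces of the scheme are chosen from the computed state, which already contains errors. Comparing with the true state after each event could lose a large factor per event. We estimate the defect of the computed solution instead, starting at the root and moving down. A factor is then lost only once per level.

We first check the hypotheses of the lemmas. The functions $A_C$ and $f_C$ are stored as $s$-splines, where $s$ is the time of the last update of $C$. A synaptic event adds to the splines of a singleton the Taylor polynomials of Lemma~\ref{lem:approx} for its time course. Their coefficients are elementary and can be computed to the required accuracy in time $L^{O(1)}$. There are at most $\Lambda$ events, so the data of a singleton always have error $\lesssim\eta$.

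Rebuilding uses only the data of the children. Errors add when blocks are assembled, multiplication by $Q_C$ does not increase them, and rounding adds $\eta$. The errors in $f_C$ and $b_{C,j}$ are therefore at most $O(N)$ times the bound for singletons, and the error in $A_C$ is at most $O(N^2)$ times this bound. All stored data thus have error $\lesssim\eta$, uniformly over clusters and events.

The true solution satisfies $|x|\lesssim1$. We argue by induction on the number of events, and so may assume that $|\tilde x-x|\le1$ up to the last event. Then all vectors passed to Lemmas~\ref{lem:solve} and \ref{lem:compress} have norm $\lesssim1$. By Lemma~\ref{lem:solve} and (\ref{eq:stable}), $|\tilde x|\lesssim1$ on all of $[0,1]$, with a constant independent of the number of events.

Step 2 of the scheme does not change the represented vector. Each projection in step 4 changes it by $\lesssim8^{-d}$, by (\ref{eq:compress}) at $t=s$. Roundings, the initial error in step 5 and the jumps of $z$ are $\lesssim\eta$ each. So, apart from the prescribed resets,
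\begin{equation}
\sum|\text{jumps of }\tilde x|\lesssim8^{-d},
\label{eq:jumps}
\end{equation}
where changes made at the same instant are counted separately.

Define the defect and its part visible to a cluster by
\[
R=\tilde x'+A\tilde x-f,\qquad \rho_C=\sup_t\big|U_C^{\top}R(t)|_C\big| .
\]
Here $U_C$ is the matrix in use at time $t$, and the supremum is over $[0,1]$ without the event times and mesh points. Lemma~\ref{lem:solve} gives $\rho_{\rm root}\lesssim\eta$.

\begin{lemma}
\label{lem:descent}
If $\Gamma$ is a child of $C$, then $\rho_\Gamma\lesssim\rho_C+8^{-d}$.
\end{lemma}

\begin{proof}
Consider the period from one rebuilding of $C$ to the next, or to time $1$. No synaptic event or reset occurs in $C$ during this period. Hence $Q=Q_C$, $\hat U_C$ and the coefficient functions of $C$ are fixed. Because the matrices $U$ are nested, $\tilde x|_C=\hat U_CQy(t)$ for some function $y$. Events elsewhere cause only the jumps counted in (\ref{eq:jumps}).

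Let $Y$ solve (\ref{eq:driven}), starting from the vector $\hat y$ used in the rebuilding, with the inputs $u_j=\tilde x_j$. Put
\[
e=y-Q^{\top}Y,\qquad Z=(1-QQ^{\top})Y .
\]
Lemma~\ref{lem:compress} holds for all bounded inputs, so $|Z|+|Z'|\lesssim8^{-d}$. Since $Qy-Y=Qe-Z$, the vector $\hat R=\hat U_C^{\top}R|_C$ satisfies
\begin{equation}
\hat R=Qy'+\hat A_CQy-\hat f_C-\sum_j\hat b_{C,j}u_j=Qe'-Z'+\hat A_C(Qe-Z).
\label{eq:Rhat}
\end{equation}
Multiplying by $Q^{\top}$ gives
\[
e'+A_Ce=Q^{\top}\hat R+Q^{\top}\hat A_CZ,\qquad\text{where }|Q^{\top}\hat R|\le\rho_C .
\]
At the moment of rebuilding $e=0$. So (\ref{eq:stable}) and (\ref{eq:jumps}) give $|e|\lesssim\rho_C+8^{-d}$, and the last equation gives the same bound for $|e'|$. Substituting in (\ref{eq:Rhat}) yields $|\hat R|\lesssim\rho_C+8^{-d}$. The vector $U_\Gamma^{\top}R|_\Gamma$ is a block of $\hat R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
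For a singleton, $\rho_{\{i\}}=\sup|R_i|$. Applying Lemma~\ref{lem:descent} at most $H$ times gives $|R|\le(\Lambda d)^{O(H+1)}8^{-d}$. A reset sets one component of $\tilde x-x$ to zero, up to rounding, which does not increase its norm. By (\ref{eq:stable}) and (\ref{eq:jumps}),
\[
|\tilde x-x|\le(\Lambda d)^{O(H+1)}8^{-d}\qquad\text{on }[0,1].
\]
Since $H=O(\log\Lambda)$, this is less than $\epsilon/16\Lambda<1$ when $\kappa_0$ is large enough. This closes the induction. For each $i$ we obtain a rational spline $\tilde m_i$ within $\epsilon/8$ of $m_i$, which answers readings.

For a prediction, use Sturm sequences on the closed pieces to look for the first time $t^*\in[s,1]$ at which $\tilde m_i\ge\theta-\epsilon/2$. If there is none, then $m_i<\theta$ throughout. Otherwise $m_i<\theta$ on $[s,t^*)$, and $m_i(t^*)\ge\theta-5\epsilon/8$. Round $t^*$ down to a binary grid of spacing $\Lambda^{-c}$, and let $t_e$ be the larger of this number and $s$. Because $|m_i'|\le\Lambda^{O(1)}$, condition (\ref{eq:fire}) holds for a suitable constant $c$.

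Each $Q_C$ has $O(Hd^6)$ columns, so every assembled system has dimension $O(Hd^6+1)=L^{O(1)}$. An event causes at most $H$ rebuildings and one further call of Lemma~\ref{lem:solve}. Every stored number is either rounded or computed from rounded data by a bounded number of calls of the lemmas. The number of digits therefore stays $L^{O(1)}$. This proves the bound per event. Preprocessing performs fewer than $2N$ rebuildings.
\end{proof}

\begin{corollary}
Consider a network of such cells with $N$ compartments in total. Each soma has a threshold $\theta$, starts below $\theta-\epsilon$, and is reset below $\theta-\epsilon$ after a spike. Let $T$, the delays and the times of external events be binary fractions. A run containing $M$ synaptic events and spikes can be simulated in time $(N+M)L^{O(1)}$. In the exact solution of (\ref{eq:cable}) driven by the computed events, each soma exceeds $\theta-\epsilon$ when it spikes and is below $\theta$ at all other times.
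\end{corollary}

\begin{proof}
Make a prediction for every cell at time $0$. After each synaptic event or reset, replace the self-event of that cell by a new prediction. Keep all events in a priority queue, and emit a spike when a self-event falls due. The claim follows from (\ref{eq:fire}). All times lie on one binary grid with $O(L)$ digits.
\end{proof}

\subsection{The magnesium block forces almost linear cost}

The notation of this subsection is independent of that of the preceding proofs. We use the following consequence of SETH \cite{Williams,IPZ}. For no $\delta>0$ can one decide, in time $O(n^{2-\delta})$, whether two sets of $n$ binary vectors of length $\lceil\log^2n\rceil$ contain vectors $a$ and $b$, one from each set, with $a\cdot b=0$.

We build a tree that acts as a two-layer network in the sense of \cite{Poirazi}, with one branch for each $a$. Reductions from the same problem to kernel sums and artificial networks appear in \cite{BIS}. Here the vector $b$ must be loaded, and the answer read, through the soma alone.

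\begin{proof}[Proof of Theorem~\ref{th:block}]
Replace each $a$ by $(a,1-a)$ and each $b$ by $(b,0)$. Scalar products are unchanged, and each $a$ now has $D/2$ ones, where $D$ is the new length. Implied constants below depend only on $\zeta$ and $\gamma$. For a large integer constant $\kappa_1$ put
\[
\mu=\frac{2^{-\kappa_1D}}{n},\quad g=\mu^{3D+1},\quad \tau=g^2\mu^{2D},\quad c_0=\frac n{g^2},\quad c_1=g^2\tau,\quad \epsilon=\frac{g^2\tau}{c_0},\quad T=n+1 .
\]

\emph{The tree.} Let $\mathcal A$ be a set of at most $n$ of the vectors $a$. The soma has potential $v$ and capacitance $c_0$. For each $a\in\mathcal A$, a hub with potential $u_a$ and capacitance $c_1$ is joined to the soma by conductance $1$. For each $j$ with $a_j=1$, a tip with potential $z_{aj}$ and capacitance $\mu^{2j+1}$ is joined to this hub by conductance $\mu$. There is no leak, and all potentials start at $0$. At time $0$ each hub receives a blocked event with weight $g$, time course $e^{-gt/T}$ and reversal potential $E$. Then
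\begin{align}
c_0v'&=\sum_a(u_a-v),\qquad\qquad z_{aj}'=\mu^{-2j}(u_a-z_{aj}),\nonumber\\
c_1u_a'&=v-u_a+\mu\sum_{j:\,a_j=1}(z_{aj}-u_a)+ge^{-gt/T}B(u_a)(E-u_a).
\label{eq:hub}
\end{align}
We run two copies, with $E=1$ and $E=0$, and apply the same resets to both somata. The reset values lie in $[0,1]$, so all potentials remain in $[0,1]$. Resets will be less than one time unit apart, and $|v'|\le g^2$. So $v$ stays within $g^2$ of its last reset value.

Corresponding hubs and tips of the two copies differ by at most $4g$. Indeed, their differences obey the linear part of (\ref{eq:hub}), with a forcing of size at most $2g^2+2g$ at each hub, and this leaves the cube of radius $4g$ invariant.

\emph{Loading $b$.} For $j=1,\dots,D$ in turn, reset the soma to $b_j$ and wait for a time $\mu^{2j-1}$. At time $t$ after this reset, (\ref{eq:hub}) gives $|u_a-b_j|\le e^{-t/c_1}+O(\mu D)$. At the end of the wait, whatever the earlier state,
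\[
|z_{aj}-b_j|\le e^{-1/\mu}+\mu^{-2j}c_1+O(\mu D)=O(\mu D).
\]
The later waits last at most $2\mu^{2j+1}$ together, so they move $z_{aj}$ by at most $2\mu$. At the end of loading we therefore have
\begin{equation}
\xi_a:=\sum_{j:\,a_j=1}z_{aj}=a\cdot b+O(\mu D^2).
\label{eq:xi}
\end{equation}

\emph{Probing.} For $l=0,\dots,D+1$ in turn, reset the soma to $v_l=l/(D+1)$, wait for a time $\tau$, and read it. During all of this the tips move by at most $(D+2)g^2$. Put $\beta=1/(1+\mu D/2)$ and $\bar u_a=\beta(v_l+\mu\xi_a)$. In the $l$th window,
\[
c_1u_a'=-(u_a-\bar u_a)/\beta+gB(u_a)(E-u_a)+O(g^2).
\]
It follows that $|u_a-\bar u_a|\le e^{-t/c_1}+O(g)$. We average the equation over the window and use $c_1/\tau=g^2$. The mean of $u_a$ is then $\bar u_a+\beta gB(\bar u_a)(E-\bar u_a)+O(g^2)$. So the reading $\tilde v$ satisfies
\[
\frac{c_0}{\tau}(\tilde v-v_l)=\sum_a\big[\bar u_a-v_l+\beta gB(\bar u_a)(E-\bar u_a)\big]+O(ng^2).
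\]
The values of $\bar u_a$ in the two copies differ by $O(g)$, and this difference does not depend on $l$. Subtracting the two results and dividing by $\beta g$, we obtain numbers
\begin{equation}
S_l=S+\sum_a\frac1{1+\zeta_lq^{\xi_a}}+O(ng),\qquad \zeta_l=\zeta e^{-\gamma\beta v_l},\quad q=e^{-\gamma\beta\mu}.
\label{eq:S}
\end{equation}
Here $S=O(n)$ is independent of $l$, and $\xi_a$ refers to the copy with $E=1$.

\emph{Decoding.} The $\zeta_l$ are distinct, so there is a partial fraction expansion
\[
\Psi(X):=\frac{X}{\prod_{l=0}^{D+1}(1+\zeta_lX)}\prod_{k=1}^D\frac{X-q^k}{1-q^k}=\sum_{l=0}^{D+1}\frac{\lambda_l}{1+\zeta_lX}.
\]
Setting $X=0$ gives $\sum_l\lambda_l=0$. We have $1/(1-q^k)=O(1/\mu)$, and $1/|1-\zeta_{l'}/\zeta_l|=O(D)$ for $l'\ne l$. Evaluating the residues gives $\sum_l|\lambda_l|\le O(D/\mu)^{D+2}\le\mu^{-3D}$. The $\lambda_l$ can be computed to the required accuracy in time $D^{O(1)}$. By (\ref{eq:S}),
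\begin{equation}
\sum_l\lambda_lS_l=\sum_a\Psi(q^{\xi_a})+O(n\mu).
\label{eq:test}
\end{equation}

Let $0\le\xi\le D$ and $X=q^\xi$. The first factor of $\Psi(X)$ lies between $2^{-O(D)}$ and $1$. Since $q^D\ge1/2$, the mean value theorem places $|q^\xi-q^k|/(1-q^k)$ between $|\xi-k|/2k$ and $2|\xi-k|/k$. If $a\cdot b=0$, then $\xi_a\le1/2$ by (\ref{eq:xi}), all factors are positive, and $\Psi(q^{\xi_a})\ge2^{-O(D)}$. If $a\cdot b=k\ge1$, then
\[
|\Psi(q^{\xi_a})|\le4^D\,O(\mu D^2)\,\frac{(k-1)!\,(D-k)!}{D!}\le2^{O(D)}\mu .
\]
Recall that $n\mu=2^{-\kappa_1D}$. For large $\kappa_1$, comparing (\ref{eq:test}) with a threshold therefore decides whether $b$ is orthogonal to some $a\in\mathcal A$.

\emph{Cost.} One vector $b$ takes $O(D)$ events and less than one time unit, so all $n$ of them can be tested in succession on the same tree. The tree has $O(|\mathcal A|D)$ compartments, and $L=(\log n)^{O(1)}$.

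Suppose that a simulator as in the theorem exists, with preprocessing time $(NL)^c$, where $c\ge1$ and $\delta<1$. Split the first set into groups $\mathcal A$ of size about $n^\sigma$, where $\sigma=1/(2c)$. Up to powers of $\log n$, preprocessing all groups takes time at most $n^{3/2}$, and all events together take time
\[
n^{1-\sigma}\cdot n\cdot n^{\sigma(1-\delta)}=n^{2-\sigma\delta}.
\]
This contradicts SETH.
\end{proof}

\subsection{Summary}

Double exponentials are averages of alpha functions, and for this reason a passive tree remains stable in a narrow sector of complex times. It follows that a cluster without new events stays near a subspace of polylogarithmic dimension, whatever the rest of the cell does. An event invalidates only logarithmically many of these subspaces, and each can be rebuilt from those of its children. With the magnesium block, each branch can apply a nonlinearity to its own filtered copy of the somatic potential. Under SETH, summing these contributions to high precision takes almost linear time in general.

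\section{Discussion}

We have shown that event-based integration, with the firing guarantee of the Carnevale-Hines scheme, extends to conductance-based synapses on arbitrary passive dendritic trees at polylogarithmic cost per event. Every event carries its own weight and time constants. The result therefore covers slowly rising excitation, shunting inhibition, spike-triggered adaptation conductances and weights that change through plasticity.

The bound is asymptotic. Our estimate for the dimension of a reduced cluster is $O(\log^{13}\Lambda)$, which exceeds the size of any reconstructed neuron, and we have not implemented the scheme. A practical version would keep only the leading singular vectors of the collection in Lemma~\ref{lem:compress}. How many are needed for real cells is a question for numerical experiment. As in the original scheme, the tolerance refers to the potential. A trajectory that comes within $\epsilon$ of threshold may be counted as a spike.

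Theorem~\ref{th:block} bears on the observation that NMDA synapses make a model neuron much harder to imitate with an artificial network \cite{Beniaguev}. Both shunting and the magnesium block make synapses interact nonlinearly. Our two theorems show that, under SETH, the two interactions differ in computational cost. The lower bound is a worst-case statement. It uses widely spread parameters, two reversal potentials and a tolerance $\exp(-(\log N)^{O(1)})$. It does not exclude a fast scheme for NMDA synapses with physiological parameters and moderate precision, and that case remains open.

\begin{thebibliography}{99}
\bibitem{HC} M.~L. Hines and N.~T. Carnevale, Discrete event simulation in the NEURON environment, Neurocomputing \textbf{58--60}, 1117 (2004).
\bibitem{Book} N.~T. Carnevale and M.~L. Hines, \emph{The NEURON Book} (Cambridge University Press, 2006).
\bibitem{EO} R.~A.~J. van Elburg and A. van Ooyen, Generalization of the event-based Carnevale-Hines integration scheme for integrate-and-fire models, Neural Comput. \textbf{21} (2009); arXiv:0805.1561.
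\bibitem{Brette06} R. Brette, Exact simulation of integrate-and-fire models with synaptic conductances, Neural Comput. \textbf{18}, 2004 (2006).
\bibitem{Brette07} R. Brette, Exact simulation of integrate-and-fire models with exponential currents, Neural Comput. \textbf{19}, 2604 (2007).
\bibitem{DHaene} M. D'Haene, B. Schrauwen, J. Van Campenhout and D. Stroobandt, Accelerating event-driven simulation of spiking neurons with multiple synaptic time constants, Neural Comput. \textbf{21}, 1068 (2009).
\bibitem{Krishnan} J. Krishnan, P.~G.~L. Porta Mana, M. Helias, M. Diesmann and E. Di Napoli, Perfect spike detection via time reversal, arXiv:1706.05702.
\bibitem{Hines84} M. Hines, Efficient computation of branched nerve equations, Int. J. Biomed. Comput. \textbf{15}, 69 (1984).
\bibitem{Magalhaes} B.~R.~C. Magalh\~aes, M. Hines, T. Sterling and F. Sch\"urmann, Fully-asynchronous fully-implicit variable-order variable-timestep simulation of neural networks, arXiv:1907.00670.
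\bibitem{Wybo15} W.~A.~M. Wybo, D. Boccalini, B. Torben-Nielsen and M.-O. Gewaltig, A sparse reformulation of the Green's function formalism allows efficient simulations of morphological neuron models, arXiv:1504.03746.
\bibitem{Rempe} M.~J. Rempe, N. Spruston, W.~L. Kath and D.~L. Chopp, Compartmental neural simulations with spatial adaptivity, J. Comput. Neurosci. \textbf{25}, 465 (2008).
\bibitem{Kellems} A.~R. Kellems, D. Roos, N. Xiao and S.~J. Cox, Low-dimensional, morphologically accurate models of subthreshold membrane potential, J. Comput. Neurosci. \textbf{27}, 161 (2009).
\bibitem{Amsalem} O. Amsalem \emph{et al.}, An efficient analytical reduction of detailed nonlinear neuron models, Nat. Commun. \textbf{11}, 288 (2020).
\bibitem{Wybo21} W.~A.~M. Wybo \emph{et al.}, Data-driven reduction of dendritic morphologies with preserved dendro-somatic responses, eLife \textbf{10}, e60936 (2021).
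\bibitem{SS} D. Sch\"otzau and C. Schwab, Time discretization of parabolic problems by the $hp$-version of the discontinuous Galerkin finite element method, SIAM J. Numer. Anal. \textbf{38}, 837 (2000).
\bibitem{Penzl} T. Penzl, Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case, Syst. Control Lett. \textbf{40}, 139 (2000).
\bibitem{PRIMA} A. Odabasioglu, M. Celik and L.~T. Pileggi, PRIMA: passive reduced-order interconnect macromodeling algorithm, IEEE Trans. Comput.-Aided Des. \textbf{17}, 645 (1998).
\bibitem{AMLS} J.~K. Bennighof and R.~B. Lehoucq, An automated multilevel substructuring method for eigenspace computation in linear elastodynamics, SIAM J. Sci. Comput. \textbf{25}, 2084 (2004).
\bibitem{Top} S. Alstrup, J. Holm, K. de Lichtenberg and M. Thorup, Maintaining information in fully dynamic trees with top trees, ACM Trans. Algorithms \textbf{1}, 243 (2005).
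\bibitem{GHP} G. Goranci, M. Henzinger and P. Peng, Dynamic effective resistances and approximate Schur complement on separable graphs, arXiv:1802.09111.
\bibitem{JS} C.~E. Jahr and C.~F. Stevens, Voltage dependence of NMDA-activated macroscopic conductances predicted by single-channel kinetics, J. Neurosci. \textbf{10}, 3178 (1990).
\bibitem{Williams} R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, Theor. Comput. Sci. \textbf{348}, 357 (2005).
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, J. Comput. Syst. Sci. \textbf{63}, 512 (2001).
\bibitem{Poirazi} P. Poirazi, T. Brannon and B.~W. Mel, Pyramidal neuron as two-layer neural network, Neuron \textbf{37}, 989 (2003).
\bibitem{BIS} A. Backurs, P. Indyk and L. Schmidt, On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks, Adv. Neural Inf. Process. Syst. \textbf{30} (2017).
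\bibitem{Beniaguev} D. Beniaguev, I. Segev and M. London, Single cortical neurons as deep artificial neural networks, Neuron \textbf{109}, 2727 (2021).
\end{thebibliography}

\end{document}
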